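# A short proof of the cycle-space characterization of SPAM-robust learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in state preparation and measurement (SPAM) hide part of a quantum channel behind a gauge freedom. Xu, Liu and Chen recently showed that, given perfect single-qubit Clifford gates, a product of powers of Pauli transfer matrix entries is learnable exactly when its exponent vector lies in the cycle space of the pattern transfer graph. We give a shorter, elementary proof of this theorem. It has the same hypotheses and the same exponents, and it allows entries and gauge factors of either sign. The idea is to shorten a given product as far as possible by cancelling cycles. If a factor survives, one gauge rescales that factor and no other. The proof uses no representation theory, logarithms, incidence matrix or spanning forest.

## I. Introduction

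A quantum gate can be calibrated only through experiments, and the states and measurements in those experiments are themselves noisy. Some of the noise can be moved between the gate and the SPAM operations without changing any outcome probability [2]. One therefore needs to know which features of the gate survive this ambiguity.

For Clifford gates with Pauli noise, the answer is the cycle space of a graph whose vertices are the supports of Pauli operators [3]. Xu, Liu and Chen extended this answer to arbitrary channels [1, Theorem 1], and their treatment of Lindbladians and of weak noise builds on that extension. A general channel can have negative matrix entries, so their exponents are fractions with odd denominator. These do not form a field, and the real linear algebra of Ref. [3] does not apply as it stands. Ref. [1] replaces it with a calculus of signed logarithms and an analysis of the incidence matrix of the graph.

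In this work, we prove the theorem without linearizing it. We choose a shortest representative of a product modulo cycles and read off a gauge that changes it. The proof relies on no result of Ref. [1] or of any other cited work.

Section II describes the argument, and Sec. III relates it to earlier work. Sections IV and V set up the problem. Section VI proves the theorem and derives two consequences. Section VII gives an example, and Sec. VIII discusses the scope of the method.

## II. Summary of results

The pattern transfer graph has one vertex for each possible support of a Pauli operator. It has one edge for each nonzero entry of the Pauli transfer matrix (PTM). A gauge assigns a number to every vertex and multiplies each entry by the ratio of the numbers at its two ends. A *cycle quantity* is the product of the entries around a cycle, with the entries on backward edges inverted.

**Theorem 1 (informal).** *The learnable products of powers of nonzero PTM entries are exactly the products of powers of cycle quantities.*

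**Idea of the proof.** The gauge ratios telescope around a cycle, so cycle quantities are learnable. Now take any other product, and multiply it by powers of cycle quantities so that as few entries as possible remain. No remaining edge lies on a cycle of remaining edges, since that cycle could be used to cancel it. Deleting a remaining edge therefore separates its two ends. Rescaling the vertices on one side changes this entry and no other remaining entry, so it changes the product.

**Comparison with the original proof.** Ref. [1] introduces the incidence matrix $B$ and proves two equalities: the learnable space equals $\ker B$, and $\ker B$ equals the cycle space. We compare the learnable space with the cycle space directly, and never state or use the conservation law $Bx=0$.

| Task | Ref. [1] | This work |
|---|---|---|
| Form of a gauge | Irreducibility and inequivalence of $2^n$ representations, then Schur's lemma | Two commutation identities |
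| Negative entries | Signed logarithms in $\mathbb R\oplus\mathbb F_2$ and a pairing criterion | The laws of exponents |
| A gauge that changes a product | Incidence matrix and an unbalanced nonidentity vertex | One side of an edge in a shortest representative |
| Cycles generate every invariant product | Spanning forest, fundamental cycles and induction on leaves | No separate step |

## III. Prior works

Theorem 1, its definitions and the statement of Lemma 1 are due to Xu, Liu and Chen [1]. Theirs is the only earlier proof for general channels that we know of. Flammia, Sinha and Tong also characterize the gauges that commute with single-qubit control [6]. Our proof of Lemma 1 is the familiar calculation behind Pauli and Clifford twirling (see, e.g., Ref. [11]), and we claim no novelty for it.

The pattern transfer graph and the use of cuts as gauges come from Chen *et al.* [3]. Later work extended them to mid-circuit measurements [4] and to gate sets [5]. These papers rely on the decomposition of the real edge space into cycles and cuts. That decomposition fails when denominators must be odd. For two parallel edges, the cycle is $(1,-1)$ and the cut is $(1,1)$, and writing $(1,0)$ in terms of them requires division by two. Adapting those proofs would thus need an additional argument about denominators.

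The combinatorial ingredients are classical. Cycle products are the basic invariants of diagonal similarity of matrices [7, 8]. Subtracting a cycle to shrink a support is the usual step in flow decomposition [9]. That every edge either lies on a cycle or separates its ends is an elementary case of Minty's painting lemma [10].

Our contribution is the way these ingredients are combined. Flow decomposition starts from a vector already known to satisfy the conservation law. We instead shrink an arbitrary exponent vector, and what is left supplies the gauge. One step then does the work of both equalities in Ref. [1].

## IV. Preliminaries

### A. Pauli–Liouville representation

The Pauli operators $\mathsf P_n=\{I,X,Y,Z\}^{\otimes n}$ form a basis for the operators on $n$ qubits. The PTM of a linear map $\mathcal G$ is its matrix in this basis,

$$
\mathcal G_{Q,P}=2^{-n}\operatorname{Tr}[Q\,\mathcal G(P)].
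$$

It is real when $\mathcal G$ is a channel. The *pattern* $\mathrm{pt}(P)\in V=\{0,1\}^n$ marks the qubits on which $P$ is not the identity.

A *local Clifford channel* is conjugation by a tensor product of single-qubit Clifford gates. For $P,R\in\mathsf P_n$, define the sign $\chi(P,R)$ by $RPR=\chi(P,R)P$. We need two facts.

**(a)** If $P\ne Q$, then $\chi(P,R)\neq\chi(Q,R)$ for some $R\in\mathsf P_n$. Indeed, conjugation by $X$ and by $Z$ gives $I,X,Y,Z$ the distinct sign pairs $(+,+),(+,-),(-,-),(-,+)$. So we can take $R$ to be $X$ or $Z$ on a qubit where $P$ and $Q$ differ.

**(b)** If $\mathrm{pt}(P)=\mathrm{pt}(Q)$, then $\mathcal C(P)=Q$ for some local Clifford channel $\mathcal C$. On each qubit, use a suitable power of the Clifford gate that sends $X\to Y\to Z\to X$.

### B. Real powers

Let $\mathbb Z_{(2)}$ be the ring of fractions $p/q$ with $p$ an integer and $q$ a positive odd integer. For real $z\ne0$, let $z^{p/q}$ be the unique real $q$th root of $z^p$. For nonzero real $z,w$ and $\alpha,\beta\in\mathbb Z_{(2)}$,

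$$
(zw)^\alpha=z^\alpha w^\alpha,\qquad z^{\alpha+\beta}=z^\alpha z^\beta,\qquad (z^\alpha)^\beta=z^{\alpha\beta}. \tag{1}
$$

To check each identity, raise both sides to an odd power that clears the denominators. This loses nothing, because odd powers are injective on $\mathbb R$.

## V. Gauge freedom and notion of learnability

We use the setting of Ref. [1]. An experiment prepares a noisy state $\rho$, applies a circuit, and measures a noisy observable $M$. The circuit consists of copies of the unknown channel $\mathcal G$ and perfect local Clifford channels.

A *gauge* is an invertible linear map $T$ with real PTM. It replaces $\rho$ by $T(\rho)$, $M$ by $(T^{-1})^\dagger(M)$, and each operation $\mathcal A$ by $T\mathcal AT^{-1}$. This preserves all outcome statistics. The gauge is *valid* if the transformed channel, states and measurements still satisfy the assumptions of the model, and $T\mathcal C=\mathcal CT$ for every local Clifford channel $\mathcal C$.

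**Definition 1 (Learnable function).** A function $f$ is *learnable* if $f(T\mathcal GT^{-1})=f(\mathcal G)$ for every channel $\mathcal G$ under consideration and every gauge $T$ valid for it.

For $\lambda:V\to\mathbb R\setminus\{0\}$, define the *pattern rescaling* $T_\lambda$ by $T_\lambda(P)=\lambda_{\mathrm{pt}(P)}P$. It acts on PTM entries as

$$
(T_\lambda\mathcal GT_\lambda^{-1})_{Q,P}=\frac{\lambda_{\mathrm{pt}(Q)}}{\lambda_{\mathrm{pt}(P)}}\,\mathcal G_{Q,P}. \tag{2}
$$

The perfect controls allow no other gauges.

**Lemma 1.** *Every valid gauge is a pattern rescaling.*

*Proof.* Since $T$ commutes with conjugation by each $R\in\mathsf P_n$, we have $T_{Q,P}\,\chi(P,R)=\chi(Q,R)\,T_{Q,P}$. By (a), $T$ is diagonal. Its diagonal entries are nonzero because it is invertible. If $\mathrm{pt}(P)=\mathrm{pt}(Q)$, take $\mathcal C$ from (b). Then $T_{Q,Q}\,Q=T\mathcal C(P)=\mathcal CT(P)=T_{P,P}\,Q$. ∎

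## VI. Learning general quantum channels

### A. Learnability of quantum channels

Consider one channel, or any family of channels whose nonzero PTM entries occupy the same set $E$ of positions. By Lemma 1 and Eq. (2), valid gauges preserve $E$.

**Definition 2 (Pattern transfer graph).** The directed multigraph $\Gamma$ has vertex set $V$ and edge set $E$. The position $e=(Q,P)$ is an edge from $s(e)=\mathrm{pt}(P)$ to $t(e)=\mathrm{pt}(Q)$, with weight $g_e=\mathcal G_{Q,P}$.

Each exponent vector $x\in\mathsf X=\mathbb Z_{(2)}^E$ defines a nowhere vanishing function

$$
f_x(\mathcal G)=\prod_{e\in E}g_e^{x_e}.
$$

Let $\mathfrak L$ be the set of $x$ for which $f_x$ is learnable, and write $\operatorname{supp}x=\{e:x_e\ne0\}$.

**Definition 3 (Cycle space).** A *cycle* $c$ is a sequence $v_0,e_1,v_1,\ldots,e_k,v_k=v_0$ with $k\ge1$, in which $e_i$ joins $v_{i-1}$ and $v_i$ in either direction. The edges are distinct, and so are $v_1,\ldots,v_k$. Self-loops and pairs of parallel edges count as cycles. The vector $x_c$ equals $+1$ on $e_i$ if that edge points from $v_{i-1}$ to $v_i$, equals $-1$ on the other edges of $c$, and vanishes elsewhere. The *cycle space* $Z(\Gamma)$ is the $\mathbb Z_{(2)}$-span of these vectors.

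**Theorem 1 (Xu, Liu and Chen [1, Theorem 1]).** *Suppose that, for at least one channel under consideration, $T_\lambda$ is valid whenever $\lambda_{0^n}=1$ and all other $\lambda_v$ are sufficiently close to $1$. Then*

$$
\mathfrak L=Z(\Gamma).
$$

*In particular, $f_x$ is unlearnable whenever $x$ represents a nonzero class of $\mathfrak U=\mathsf X/Z(\Gamma)$.*

*Proof.* By Eqs. (1) and (2),

$$
f_x(T_\lambda\mathcal GT_\lambda^{-1})=m_\lambda(x)\,f_x(\mathcal G),\qquad
m_\lambda(x):=\prod_{e\in E}\left(\frac{\lambda_{t(e)}}{\lambda_{s(e)}}\right)^{x_e},
$$

and $m_\lambda(x+\alpha y)=m_\lambda(x)\,m_\lambda(y)^\alpha$ for $\alpha\in\mathbb Z_{(2)}$. The $i$th edge of a cycle $c$ contributes $\lambda_{v_i}/\lambda_{v_{i-1}}$ to $m_\lambda(x_c)$, whichever way it points, so $m_\lambda(x_c)=1$. Hence $m_\lambda$ equals $1$ on $Z(\Gamma)$ and is constant on each class $x+Z(\Gamma)$. With Lemma 1, this gives $Z(\Gamma)\subseteq\mathfrak L$.

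Now let $x\notin Z(\Gamma)$. Choose $y\in x+Z(\Gamma)$ with as few nonzero coordinates as possible. Since $y\neq0$, we can pick $e\in\operatorname{supp}y$. No cycle $c$ inside $\operatorname{supp}y$ contains $e$, for otherwise one of the vectors $y\pm y_ex_c$ would have smaller support.

The ends of $e$ therefore lie in different components of the undirected graph with vertex set $V$ and edge set $\operatorname{supp}y\setminus\{e\}$. At least one of these two components, say $S$, does not contain $0^n$. Put $\lambda=a$ on $S$ and $\lambda=1$ elsewhere, with $a>1$. The only edge of $\operatorname{supp}y$ with exactly one end in $S$ is $e$, so

$$
m_\lambda(x)=m_\lambda(y)=a^{\pm y_e}\ne1. \tag{3}
$$

For $a$ close to $1$ the gauge $T_\lambda$ is valid by hypothesis, and thus $x\notin\mathfrak L$. ∎

The only operation performed on exponent vectors is the subtraction of a multiple of a vector with entries $0,\pm1$. This is why the restriction to odd denominators causes no difficulty.

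### B. Degrees of freedom

Theorem 1 is now fully proved. Ref. [1] follows it with the standard rank formulas, which we derive for completeness. A spanning forest enters only in this count.

**Corollary 1.** *If $\Gamma$ has $\kappa$ connected components, ignoring directions, then $Z(\Gamma)$ and $\mathfrak U$ are free $\mathbb Z_{(2)}$-modules of ranks $|E|-2^n+\kappa$ and $2^n-\kappa$, respectively.*

*Proof.* Let $F$ be a spanning forest, so that $|F|=2^n-\kappa$. Let $\mathsf X_F$ consist of the vectors supported in $F$. Each edge outside $F$ lies on a cycle whose other edges are in $F$, so $\mathsf X=Z(\Gamma)+\mathsf X_F$.

A nonzero $y\in\mathsf X_F$ has no cycle in its support. The construction leading to Eq. (3) then gives $\lambda$ with $m_\lambda(y)\neq1$, so $y\notin Z(\Gamma)$. The sum is therefore direct, which gives $\mathfrak U\cong\mathsf X_F$ and $Z(\Gamma)\cong\mathsf X/\mathsf X_F\cong\mathbb Z_{(2)}^{E\setminus F}$. ∎

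### C. Learning protocol for quantum channels

The identity $m_\lambda=1$ on $Z(\Gamma)$ holds whether or not $T_\lambda$ is valid. This also shows that every learnable product can be measured. The protocol below is essentially the edge-by-edge scheme that Ref. [1, Box 6] uses for first-order noise. It combines character projection [12] with the ratio used in intercept cycle benchmarking [3].

For each pattern $v$, fix a Pauli operator $P_v$ with that pattern, a noisy state $\rho_v$ and a noisy observable $M_v$. As in Ref. [1], assume that the unknown overlaps

$$
r_v=\operatorname{Tr}(P_v\rho_v),\qquad \mu_v=2^{-n}\operatorname{Tr}(M_vP_v)
$$

are nonzero.

> **Box 1: Learning $f_x$ for $x\in Z(\Gamma)$**
>
> 1. For each $e=(Q,P)\in\operatorname{supp}x$, draw $R,R'\in\mathsf P_n$ uniformly and independently, and prepare $\rho_{s(e)}$.
> 2. Apply, in order, a local Clifford taking $P_{s(e)}$ to $P$, the gate $R$, the channel $\mathcal G$, the gate $R'$, and a local Clifford taking $Q$ to $P_{t(e)}$.
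> 3. Measure $M_{t(e)}$ and multiply the outcome by $\chi(P,R)\chi(Q,R')$. Call the mean $W_e$.
> 4. Run the same experiment for the position $(Q,Q)$ with $\mathcal G$ omitted. Call the mean $A_e$.
> 5. Return $\prod_{e\in\operatorname{supp}x}(W_e/A_e)^{x_e}$.

**Corollary 2.** *With exact means, Box 1 returns $f_x(\mathcal G)$.*

*Proof.* For $P'\in\mathsf P_n$, the average of $\chi(P,R)\,RP'R$ over $R$ is $P$ if $P'=P$. Otherwise it is zero: by (a), $R\mapsto\chi(P,R)\chi(P',R)$ is a nontrivial character of the Pauli group modulo phases. Each weighted average thus keeps a single Pauli component, and

$$
W_e=\mu_{t(e)}\,g_e\,r_{s(e)},\qquad A_e=\mu_{t(e)}\,r_{t(e)}.
$$

With $\lambda_v=1/r_v$, the output is $m_\lambda(x)f_x(\mathcal G)=f_x(\mathcal G)$. ∎

## VII. Case study

Consider the four two-qubit entries highlighted in Fig. 2 of Ref. [1]:

$$
g_1=\mathcal G_{ZI,II},\qquad g_2=\mathcal G_{XZ,YI},\qquad g_3=\mathcal G_{IX,ZY},\qquad g_4=\mathcal G_{IZ,II}.
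$$

Their edges form the cycle $00\to10\to11\to01\leftarrow00$, so $q=g_1g_2g_3/g_4$ is learnable. Assume the hypothesis of Theorem 1.

The product $g_1g_2g_3g_4$ equals $q\,g_4^2$. Cancelling $q$ leaves only the edge $00\to01$, and the construction gives $S=\{01\}$. The corresponding gauge multiplies the product by $a^2$, so the product is unlearnable.

The product $g_1^{1/3}g_2$ contains no cycle to begin with. Deleting its first edge leaves the component $S=\{10,11\}$. Rescaling $S$ fixes $g_2$ and multiplies the product by $a^{1/3}$, whatever the signs of $g_1$ and $g_2$.

## VIII. Discussion and outlook

The cycle-space theorem comes down to one alternative. An entry of a product can either be cancelled using a cycle among the entries present, or be rescaled while all the others stay fixed. Repeating this for a product of $N$ entries yields, after at most $N$ cancellations, a decomposition into cycles or a gauge that changes the product.

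The proof does not use complete positivity, which matters only in deciding which gauges are valid. It therefore applies unchanged to the PTM entries of a Lindblad generator under the same neighborhood hypothesis. This gives Corollary 3 of Ref. [1], whose transfer functions differ from those entries by known phases. The Hamiltonian and first-order results of Ref. [1] are separate statements, and we have not treated them here.

When the neighborhood hypothesis fails, the inclusion $Z(\Gamma)\subseteq\mathfrak L$ still holds, but the rescaling of $S$ may be unphysical. It would be useful to determine which of these rescalings remain valid for channels of low Kraus rank.
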